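\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal Rates for High-Arity PAC Learning:\\ Realizable, noisy and agnostic labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rates of binary classification in high-arity PAC learning, where one samples $n$ vertices from each of $k\ge2$ spaces and observes the labels of all $n^k$ tuples. Coregliano and Malliaris showed that a class is learnable exactly when the VC dimension $d$ of its one-variable slices is finite, with error bounds no better than $n^{-1/2}$. For every fixed $k$, we show that the realizable rate is $(d+\log(1/\delta))/n$ and that the agnostic rate is its square root. When the labels carry independent noise and the class contains a Bayes classifier, a new rate appears:
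\[
\frac{d\,\log^{1/k}(en/d)+\log(1/\delta)}{n}.
\]
We prove this with no margin condition for $k\ge3$, and under bounded noise for $k=2$. For every $k\ge2$ and with no margin condition, empirical risk minimization attains $(d\log(en/d)+\log(1/\delta))/n$, which is optimal among proper learners. We also obtain the sharp high-arity form of Haussler's packing theorem: the worst-case metric entropy at scale $\rho$ has order $d^k\rho^{1-k}\log(1/\rho)$.
\end{abstract}

\section{Extended Introduction}

We begin with the high-arity model and the bounds known for it. We then explain what those bounds leave open, state our results informally, and discuss earlier work. Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:main} contains the main lemma, the main theorems and their consequences. The remaining proofs are in Appendix~\ref{app:proofs}.

\paragraph{Setting}
Let $k\ge2$ and $\cX=\cX_1\times\dots\times\cX_k$. Let $\cF$ be a class of measurable functions $\cX\to\{0,1\}$, assumed countable to avoid measurability issues. A \emph{line} is a subset of $\cX$ obtained by fixing all coordinates but one.

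\begin{definition}[Slice dimension; $\mathrm{VCN}_k$-dimension in \cite{CM24}]
The slice dimension of $\cF$ is the supremum, over all lines, of the VC dimension of the restriction of $\cF$ to the line.
\end{definition}

Throughout, $\cF$ has slice dimension at most $d$, where $d\ge1$. Its ordinary VC dimension may be infinite. This happens for monotone subsets of $\mathbb R^k$ ($d=1$), for convex sets ($d=2$), and for graphs of maximum degree $d$.

There is an unknown product distribution $\mu=\mu_1\otimes\dots\otimes\mu_k$. The learner receives independent \emph{vertices} $X_{j,i}\sim\mu_j$ for $j\in[k]$ and $i\in[n]$. They span a \emph{grid} of tuples $X_\alpha=(X_{1,\alpha_1},\dots,X_{k,\alpha_k})$, $\alpha\in[n]^k$, and each tuple comes with a label $Y_\alpha\in\{0,1\}$. We consider three models for the labels, each a special case of the one before.

\begin{itemize}
\item \emph{Agnostic.} For every nonempty $A\subseteq[k]$ and every $\beta\in[n]^A$ there is an independent hidden variable $U_{A,\beta}$, uniform on $[0,1]$. The labels are $Y_\alpha=F(X_\alpha,(U_{A,\alpha|_A})_A)$ for an unknown measurable $F$.
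\item \emph{Noisy.} Given the vertices, the labels are independent, with means $\eta(X_\alpha)$ for an unknown function $\eta$. The class contains a Bayes classifier $f^*$, that is, $f^*=1$ where $\eta>1/2$ and $f^*=0$ where $\eta<1/2$. The problem has \emph{margin} $\gamma\in[0,1]$ if $|2\eta-1|\ge\gamma$. Margin $0$ is no restriction.
\item \emph{Realizable.} $Y_\alpha=f^*(X_\alpha)$ for some $f^*\in\cF$.
\end{itemize}

The risk of a fixed $h:\cX\to\{0,1\}$ is $R(h)=\PP(h(X_\alpha)\ne Y_\alpha)$, and its excess risk is $\cE(h)=R(h)-\inf_{f\in\cF}R(f)$. Writing $\mu(g)$ for $\int g\,d\mu$, in the noisy model we have
\begin{equation}\label{eq:excess}
\cE(h)=\mu\big(|2\eta-1|\cdot|h-f^*|\big).
\end{equation}
A learner is \emph{proper} if its output lies in $\cF$. We do not require this unless we say so.

\paragraph{Known High-Arity Bounds}
Coregliano and Malliaris \cite{CM24} introduced this framework and proved its fundamental theorem: finite slice dimension, uniform convergence, realizable learnability and agnostic learnability are equivalent. Their sample bounds come from uniform convergence. The resulting error is therefore at best of order $\sqrt{d/n}$, even for realizable labels.

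\paragraph{Two Questions Left by These Bounds}
First, what is the optimal sample complexity? For $k=1$ the realizable rate is $(d+\log(1/\delta))/n$ \cite{Han16}. For $k\ge2$ that result does not apply. The grid contains only $n$ independent tuples, the class may shatter all of them, and typically no line through a test point contains a labelled tuple.

Second, what does label noise cost? For $k=1$, bounded noise costs a factor $\log(en/d)$, and unrestricted noise slows the rate to $\sqrt{d/n}$ \cite{MN06}. For $k\ge2$ there are $n^k$ labels to average over. However, the class can have of order $dn^{k-1}$ degrees of freedom on the grid, so the outcome is not obvious.

\paragraph{Answering Both Questions}
Put $L=\log(en/d)$ and $t=\log(1/\delta)$. The table gives the minimax excess risk at confidence $1-\delta$, in the worst case over classes, up to factors depending only on $k$. The first column is classical, and the other two are proved here.

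\begin{center}
\begin{tabular}{lccc}
\toprule
 & $k=1$ & $k=2$ & $k\ge3$\\
\midrule
Realizable & $(d+t)/n$ & $(d+t)/n$ & $(d+t)/n$\\
Noisy, margin $1/2$ & $(dL+t)/n$ & $(dL^{1/2}+t)/n$ & $(dL^{1/k}+t)/n$\\
Noisy, no margin & $\sqrt{(d+t)/n}$ & see below & $(dL^{1/k}+t)/n$\\
Noisy, no margin, proper & $\sqrt{(d+t)/n}$ & $(dL+t)/n$ & $(dL+t)/n$\\
Agnostic & $\sqrt{(d+t)/n}$ & $\sqrt{(d+t)/n}$ & $\sqrt{(d+t)/n}$\\
\bottomrule
\end{tabular}
\end{center}

We do not determine one entry. For $k=2$, with no margin and improper learners allowed, we only place the rate between $(dL^{1/2}+t)/n$ and $(dL+t)/n$.

All our learners are empirical risk minimizers (ERMs) or majority votes of ERMs. None needs to know $d$, $\gamma$ or $\delta$, and their guarantees depend polynomially on $k$.

\paragraph{Why a Fractional Power of the Logarithm?}
Divide each side into $N$ equally likely parts, and let the target mark about $d$ cells on every line. A cell receives about $(n/N)^k$ noisy labels. Marked cells are rare, so recognizing one takes about $\log(N/d)$ labels. They stay hidden when $N\approx n/L^{1/k}$, and their total mass is then $d/N\approx dL^{1/k}/n$. Theorem~\ref{th:lower} makes this rigorous. Most of our work goes into the matching upper bound.

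\subsection{Related Work; Other Bounds for Tuples}

Livni and Mansour \cite{LM19} proved uniform convergence for hypergraph classes under a slicewise VC condition. Both they and \cite{CM24} treat one coordinate at a time. Our agnostic bound is a routine sharpening of that argument, included to complete the table. The framework of \cite{CM24} also allows more labels, other losses and hypotheses with higher-order arguments, which we do not treat. Later work relates it to packing \cite{CM25} and to sample compression \cite{CO26}. To our knowledge, the optimal rates and the sharp packing bound were not known.

Fast rates for $U$-statistics go back to Cl\'emen\c{c}on, Lugosi and Vayatis \cite{CLV08}. The closest result to our noisy bounds is due to Papa, Bellet and Cl\'emen\c{c}on \cite{PBC16}. They found that graphs with conditionally independent edges can be learned at rate $(\log n)/n$ without a margin condition. Their bound requires finite ordinary VC dimension, which excludes all three examples above.

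\paragraph{Techniques We Borrow}
The recursive vote and its induction are Hanneke's \cite{Han16}. The analysis of a vote of three follows \cite{Sim15,AHLZ24}. We keep ghost-sample bounds in exponential-moment form and absorb their variance into a linear term, as Gr\"unwald, Steinke and Zakynthinou \cite{GSZ21} do; see also \cite{LRS15}. Bounding selection bias by information comes from \cite{RZ16}, and chaining such bounds from \cite{AAV18}. That a learner yields a packing bound is known from \cite{BI91} and, in high arity, from \cite{CM25}.

\paragraph{What Is New}
Arguments about majority votes condition the distribution on the error region of one voter. In high arity this destroys the product structure. Lemma~\ref{lem:main} instead treats the region as a weight, and its complexity term depends only on the total mass of that weight. This gives the optimal realizable learner.

We then use that learner inside the analysis of noise. In Lemma~\ref{lem:noise} it reconstructs a noise-dependent hypothesis from nested random subgrids, and we chain along the reconstructions. The entropy needed at all scales together is charged to the entropy of single lines, where it telescopes.

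\section{Preliminaries}\label{sec:prelim}

\paragraph{Additional Notation}
Logarithms are natural unless a base is shown. The letter $C$ denotes a universal constant that may change between occurrences, and $\asymp_k$ denotes equality up to factors depending only on $k$. We put $D=k^2d$. The empirical distribution of side $j$ is $\hat\mu_j$, and $\hat\mu=\hat\mu_1\otimes\dots\otimes\hat\mu_k$. For $S\subseteq[n]$, \emph{the ERM on $S$} is the first member of $\cF$, in a fixed enumeration, with the fewest mistakes on the tuples indexed by $S^k$.

For arrays $u,v$ indexed by a grid $[n]^k$ we write $\ip{u,v}=n^{-k}\sum_\alpha u_\alpha v_\alpha$ and $\|v\|=n^{-k}\sum_\alpha|v_\alpha|$. Shannon entropy is $\Ent$. Appendix~\ref{app:glossary} lists the recurring symbols.

\subsection{VC Classes and Concentration}

\begin{proposition}[See \cite{Hau95} and {\cite[Chapter 8]{Ver18}}]\label{prop:vc}
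Let $\cB$ be a countable binary class of VC dimension at most $d$.
\begin{enumerate}
\item[(a)] On $n\ge d$ points, $\cB$ has at most $(en/d)^d$ patterns.
\item[(b)] For every distribution $Q$ and $\rho\in(0,1]$, $\cB$ has a $\rho$-cover in $L_1(Q)$ of size at most $e(d+1)(2e/\rho)^d$.
\item[(c)] If $\hat Q$ is the empirical distribution of $n$ independent draws from $Q$, then $\E\sup_{b\in\cB}|Q(b)-\hat Q(b)|\le C\sqrt{d/n}$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Dudley's tail bound {\cite[Theorem 8.1.6]{Ver18}}]\label{prop:dudley}
Let $T\subset\mathbb R^n$ contain $0$ and lie in the Euclidean ball of radius $\sqrt r$ around $0$. Let $N(T,s)$ be its Euclidean covering number, and let $\sigma_i$ be independent uniform signs. For $u\ge1$, with probability at least $1-e^{-u}$,
\[
\sup_{v\in T}\sum_i\sigma_iv_i\le C\int_0^{\sqrt r}\sqrt{\log N(T,s)}\,ds+C\sqrt{ru}.
\]
\end{proposition}

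We also use McDiarmid's inequality. If changing the $i$th of several independent variables changes a function by at most $c_i$, then the function exceeds its mean by more than $(t\sum_ic_i^2/2)^{1/2}$ with probability at most $e^{-t}$.

\subsection{Entropy and Selection Bias}

A \emph{noise array} is an array $\xi$ on $[n]^k$ whose entries are independent, centered, and each confined to an interval of length $2$. The following is a variant of the bound in \cite{RZ16}.

\begin{proposition}\label{prop:info}
Let $\xi$ be a noise array and let $I$ be a discrete random variable independent of $\xi$. Every random array $V$ with entries in $\{-1,0,1\}$ satisfies
\[
\E\ip{\xi,V}\le\sqrt{2\,\Ent(V\mid I)\,\E\|V\|/n^k}.
\]
\end{proposition}

\begin{proof}
For fixed $v$ and $\lambda>0$, Hoeffding's lemma gives $\E\exp(\lambda\ip{\xi,v}-\lambda^2\|v\|/(2n^k))\le1$. Average this over $v$ with the weights $\PP(V=v\mid I)$, which are independent of $\xi$, and keep only the term $v=V$. Jensen's inequality then gives
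\[
\lambda\,\E\ip{\xi,V}\le\lambda^2\,\E\|V\|/(2n^k)+\Ent(V\mid I).
\]
Optimize over $\lambda$.
\end{proof}

\section{Main Development}\label{sec:main}

\begin{lemma}[Main technical lemma]\label{lem:main}
There is a universal constant $C_0$ with the following property. Fix $f^*\in\cF$, a measurable weight $w:\cX\to[0,1]$ and $t>0$. With probability at least $1-2e^{-t}$, every $f\in\cF$ satisfies
\[
\mu(w|f-f^*|)\le e\,\hat\mu(w|f-f^*|)+\frac{C_0}{n}\left(D\log\Big(e+\frac{n\mu(w)}{D}\Big)+kt\right).
\]
\end{lemma}

The proof is in Appendix~\ref{app:main}. The weight needs no product structure. When $\mu(w)$ is of order $D/n$ the logarithm is a constant, and this is how the votes below remove it.

To state the upper bounds, let $L=\log(en/d)$ and define
\[
\Lambda=\begin{cases}L^{1/k}&\text{if }k\ge3,\\[2pt] \sqrt{L\cdot\min\{L,\log(e/\gamma)\}}&\text{if }k=2,\end{cases}
\]
with $\log(e/0)=\infty$. For $n\ge d$ we have $1\le L^{1/k}\le\Lambda\le L\le n/d$.

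\begin{theorem}[Upper bounds]\label{th:upper}
Let $n\ge d$ and $t\ge1$. Each of the following bounds holds with probability at least $1-e^{-t}$.
\begin{enumerate}
\item[(a)] In the realizable model, a majority vote $\hat h$ of ERMs, constructed below, satisfies
\[
\cE(\hat h)\le C\,\frac{k^2d+kt}{n}.
\]
\item[(b)] In the noisy model with margin $\gamma\in[0,1]$, the ERM $\hat f$ on $[n]$ and the majority vote $\hat h$ of the ERMs on three disjoint sets of size $\lfloor n/3\rfloor$ satisfy
\[
\cE(\hat f)\le C\,\frac{k^2dL+kt}{n},\qquad \cE(\hat h)\le C\,\frac{k^2d(\Lambda+\log L)+kt}{n}.
\]
\item[(c)] In the agnostic model, the ERM on $[n]$ satisfies $\cE(\hat f)\le C\sqrt{(k^2d+kt)/n}$.
\end{enumerate}
\end{theorem}

Since $\log L\le kL^{1/k}$, the term $\log L$ does not affect the rate for fixed $k$. The next theorem, proved in Appendix~\ref{app:lower}, shows that $L^{1/k}$ cannot be removed.

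\begin{theorem}[Lower bound under noise]\label{th:lower}
For all $k\ge2$ and $n\ge d\ge1$ there are a finite class $\cF$ of slice dimension at most $d$ and a product distribution $\mu$ with the following property. For every learner, possibly improper and randomized, there is $f^*\in\cF$ such that, when the labels of $f^*$ are flipped independently with probability $1/4$,
\[
\PP\left(\cE(\hat h)\ge\frac{dL^{1/k}}{512\,kn}\right)\ge\frac1{64k}.
\]
\end{theorem}

The \emph{minimax rate} of a model is the infimum of those $\varepsilon$ for which every class of slice dimension at most $d$ has a learner with $\PP(\cE(\hat h)>\varepsilon)\le\delta$ on every problem in the model.

\begin{corollary}\label{cor:rates}
Let $k\ge2$, $\delta\le1/(100k)$, $t=\log(1/\delta)$ and $n\ge d+t$. Up to factors depending only on $k$, the minimax rate is
\begin{enumerate}
\item[(i)] $(d+t)/n$ in the realizable model;
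\item[(ii)] $(dL^{1/k}+t)/n$ in the noisy model, if $k\ge3$ and $0\le\gamma\le1/2$, or if $k=2$ and $\gamma=1/2$;
\item[(iii)] $(dL+t)/n$ in the noisy model with any $\gamma\in[0,1]$, if learners must be proper;
\item[(iv)] $\sqrt{(d+t)/n}$ in the agnostic model.
\end{enumerate}
For $k=2$, part (ii) holds for every $\gamma\in(0,1/2]$ with constants that also depend on $\gamma$.
\end{corollary}

\begin{proof}
The upper bounds are in Theorem~\ref{th:upper}. If $\cX_2,\dots,\cX_k$ are singletons and the labels depend only on the first vertex and its hidden variable, the problem is ordinary learning from $n$ i.i.d.\ examples. The classical worst-case lower bounds for VC dimension $d$ therefore apply. They have order $(d+t)/n$ for realizable learning \cite{BEHW89,EHKV89}, order $(dL+t)/n$ for proper realizable learning \cite{BHMZ20}, and order $\sqrt{(d+t)/n}$ for agnostic learning \cite[Chapter 5]{AB99}. Realizable problems satisfy every margin condition. This proves (i), (iii), (iv) and the term $t/n$ in (ii). Theorem~\ref{th:lower}, whose problems have margin $1/2$, gives the other term in (ii).
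\end{proof}

We now prove parts (a) and (b) of Theorem~\ref{th:upper}. Part (c) is in Appendix~\ref{app:agnostic}.

\begin{proof}[Proof of Theorem~\ref{th:upper}(a)]
We apply Hanneke's recursion to vertex indices. For disjoint $S,T\subseteq[n]$ with $|S|$ a power of $4$, define a list $\cL(S,T)$ of hypotheses. If $|S|=1$, it consists of the ERM on $S\cup T$. Otherwise split $S$ into four equal parts $S_0,\dots,S_3$ by a fixed rule, put
\[
T_i=T\cup\big((S_1\cup S_2\cup S_3)\setminus S_i\big),\qquad \cL_i=\cL(S_0,T_i)\qquad(i=1,2,3),
\]
and let $\cL(S,T)$ be the concatenation of $\cL_1,\cL_2,\cL_3$. Every list has odd length.

Choose a constant $K\ge1$ with $K\ge48C_0\max\{8,\log(e+K)\}$. We claim that for all $S,T$ and $t\ge1$, the majority vote $h$ of $\cL(S,T)$ satisfies
\begin{equation}\label{eq:induction}
\PP\big(\mu(|h-f^*|)>K(D+kt)/|S|\big)\le e^{-t}.
\end{equation}
This is trivial for $|S|=1$. Let $|S|=4m$ and assume the claim for size $m$.

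Let $h_i$ be the vote of $\cL_i$, and put $w_i=|h_i-f^*|$ and $u=t+3\le4t$. By induction, $\mu(w_i)\le K(D+ku)/m$ except with probability $e^{-u}$. The weight $w_i$ is independent of the vertices indexed by $S_i$. Every member $f$ of the other two lists agrees with $f^*$ on the grid indexed by $S_i^k$. We condition on $w_i$ and apply Lemma~\ref{lem:main} to that grid. Except with a further probability $2e^{-u}$, all these $f$ satisfy
\[
\mu(w_i|f-f^*|)\le\frac{C_0}{m}\Big(D\log\big(e+K(1+ku/D)\big)+ku\Big)\le\frac{C_0}{m}\big(D\log(e+K)+2ku\big).
\]
The total failure probability over $i=1,2,3$ is at most $9e^{-u}\le e^{-t}$.

If $h$ errs at a point, then some $h_i$ errs there, and so does at least a quarter of the members of the other two lists. Hence
\[
\mu(|h-f^*|)\le4\sum_{i=1}^3\ \max_{f\in\cL_l,\ l\ne i}\mu(w_i|f-f^*|)\le\frac{48C_0}{|S|}\big(D\log(e+K)+8kt\big),
\]
which proves \eqref{eq:induction}. The learner takes $T=\emptyset$ and lets $|S|$ be the largest power of $4$ not exceeding $n$.
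\end{proof}

This proof did not use $n\ge d$. Integrating the tail bound and using $k\le D$, we find that from $m\ge1$ vertices per side the learner has expected error at most
\begin{equation}\label{eq:kappa}
\kappa/m,\qquad\text{where }\kappa=C_1D\text{ for a universal constant }C_1\ge1.
\end{equation}
We use this to bound how well the class can fit noise.

\begin{lemma}[Noise on a fixed grid]\label{lem:noise}
Let $n\ge d$ and let $\cF$ be a class on $[n]^k$ of slice dimension at most $d$. For every $f^*\in\cF$, every $\gamma\in[0,1]$ and every noise array $\xi$,
\[
\E\max_{f\in\cF}\Big(\ip{\xi,f-f^*}-\frac\gamma2\|f-f^*\|\Big)\le C\,\frac{D\Lambda}{n}.
\]
\end{lemma}

\begin{proof}
Let $g=g(\xi)\in\cF$ be a maximizer. Independently of $\xi$, draw independent uniform indices $I=(I_{j,i})_{j\in[k],i\in[n]}$ from $[n]$. For $m\le n$, let
\[
G_m=\big(g(I_{1,\alpha_1},\dots,I_{k,\alpha_k})\big)_{\alpha\in[m]^k}.
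\]
Given $\xi$, these are the labels of a realizable sample with target $g$, under the uniform distribution on $[n]^k$. Let $h_m$ be the output of the learner of part (a) on this sample. It is a function of $(I,G_m)$, and \eqref{eq:kappa} gives
\begin{equation}\label{eq:approx}
\E\|h_m-g\|\le\kappa/m.
\end{equation}
From now on $m$ ranges over powers of $2$.

\emph{Step 1: one entropy bound for all scales.} Put $b_m=\Ent(G_m\mid I)/m^{k-1}$. We claim that
\begin{equation}\label{eq:budget}
\sum_{m\le n}b_m\le2kdL.
\end{equation}
Let $\phi_j(m)$ be the conditional entropy, given $I$, of the first $m$ entries of a line of $G_n$ in direction $j$. The indices are i.i.d.\ and independent of $g$, so this number is the same for every such line. Given $I$, these entries are determined by the restriction of $g$ to one line of $[n]^k$. Thus $\phi_j(m)\le dL$ by Proposition~\ref{prop:vc}(a).

Pass from $G_m$ to $G_{2m}$ by doubling one side at a time. Doubling side $j$ extends at most $(2m)^{k-1}$ lines from length $m$ to length $2m$. Entropy is subadditive and decreases under conditioning, so each extension adds at most $\phi_j(2m)-\phi_j(m)$. Since $k\ge2$, it follows that
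\[
b_{2m}\le\frac12b_m+\sum_{j=1}^k\big(\phi_j(2m)-\phi_j(m)\big).
\]
Also $b_1\le\sum_j\phi_j(1)$. Summing these inequalities gives $\sum_mb_m\le\frac12\sum_mb_m+kdL$, which is \eqref{eq:budget}.

\emph{Step 2: chaining.} Let $M$ be the largest power of $2$ not exceeding $n/L^{1/k}$. For a power of two $m_0\le M$, write
\begin{equation}\label{eq:chain}
g-f^*=(h_{m_0}-f^*)+\sum_{m_0<m\le M}(h_m-h_{m/2})+(g-h_M).
\end{equation}
As $|\xi_\alpha|\le2$, the last term satisfies
\[
\E\ip{\xi,g-h_M}\le2\kappa/M\le4\kappa L^{1/k}/n.
\]
The increment $h_m-h_{m/2}$ is a function of $(I,G_m)$, and its expected norm is at most $3\kappa/m$ by \eqref{eq:approx}. Proposition~\ref{prop:info} gives
\begin{equation}\label{eq:increment}
\E\ip{\xi,h_m-h_{m/2}}\le\frac{\sqrt{6\kappa b_m}}{n}\Big(\frac mn\Big)^{(k-2)/2}.
\end{equation}

\emph{Step 3: the case $k\ge3$.} Take $m_0=1$. By Proposition~\ref{prop:info}, $\E\ip{\xi,h_1-f^*}$ is at most the right side of \eqref{eq:increment} with $m=1$. Using $b_m\le2kdL$ and summing a geometric series, the first two terms of \eqref{eq:chain} contribute at most
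\[
C\,\frac{\sqrt{\kappa kdL}}{n}\Big(\frac Mn\Big)^{(k-2)/2}\le C\,\frac Dn\,L^{\frac12-\frac{k-2}{2k}}=C\,\frac{DL^{1/k}}{n}.
\]

\emph{Step 4: the case $k=2$.} Let $m_0$ be the largest power of $2$ not exceeding $\min\{M,\max\{d,\gamma M\}\}$. The number of increments in \eqref{eq:chain} is
\[
J=\log_2(M/m_0)\le\min\{\log_2(2n/d),\log_2(2/\gamma)\}.
\]
By \eqref{eq:increment}, Cauchy--Schwarz and \eqref{eq:budget}, they contribute at most $\sqrt{24\kappa JdL}/n\le CD\Lambda/n$. For the first term, Proposition~\ref{prop:info} and $b_{m_0}\le4dL$ give
\[
\E\ip{\xi,h_{m_0}-f^*}\le\frac1n\sqrt{8m_0dL\,\E\|h_{m_0}-f^*\|}.
\]
If $m_0\le d$, this is at most $d\sqrt{8L}/n$. Otherwise $\gamma>0$ and $m_0\le\gamma n/\sqrt L$. In that case $\E\|h_{m_0}-f^*\|\le\kappa/m_0+\E\|g-f^*\|$, so the right side is at most
\[
\frac{\sqrt{8\kappa dL}}{n}+\frac{4m_0dL}{\gamma n^2}+\frac\gamma2\,\E\|g-f^*\|\le C\,\frac{D\sqrt L}{n}+\frac\gamma2\,\E\|g-f^*\|.
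\]
The final term is the one subtracted in the statement of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}(b)]
Put $w=|2\eta-1|$ and $\xi_\alpha=2(Y_\alpha-\eta(X_\alpha))$. Condition on the vertices and identify hypotheses with their values on the grid. Then $\xi$ is a noise array, and the empirical risk of $f$ minus that of $f^*$ equals
\[
\hat\mu(w|f-f^*|)-\ip{\xi,f-f^*}.
\]
Let $\Phi$ be the maximum in Lemma~\ref{lem:noise}. Since $w\ge\gamma$, the ERM satisfies
\[
\hat\mu(w|\hat f-f^*|)\le\ip{\xi,\hat f-f^*}\le\Phi+\tfrac12\hat\mu(w|\hat f-f^*|).
\]
Changing one label changes $\Phi$ by at most $2n^{-k}$. By McDiarmid's inequality, $\Phi\le\E\Phi+\sqrt{2t/n^k}\le\E\Phi+2t/n$ except with probability $e^{-t}$. On that event, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:ongrid}
\hat\mu(w|\hat f-f^*|)\le C(D\Lambda+t)/n.
\end{equation}
Now apply Lemma~\ref{lem:main} with weight $w$, using \eqref{eq:excess}, $\Lambda\le L$ and $\log(e+n/D)\le2L$. Except with a further probability $2e^{-t}$,
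\begin{equation}\label{eq:erm}
\cE(\hat f)\le C(DL+kt)/n.
\end{equation}

For the vote, let $m=\lfloor n/3\rfloor$. We may assume $m\ge d$, since otherwise the claimed bound exceeds $1$ for large $C$. Let $f_1,f_2,f_3$ be the three ERMs. Their labelled grids are independent, and each satisfies \eqref{eq:ongrid} and \eqref{eq:erm} on its own grid, with a larger $C$. A majority errs only where two voters err, so
\[
\cE(\hat h)\le\sum_{i<l}\mu(w_i|f_l-f^*|),\qquad\text{where }w_i=w|f_i-f^*|.
\]
Condition on $f_i$ and apply Lemma~\ref{lem:main} with weight $w_i$ to the grid of $f_l$. Since $w_i\le w$, the empirical term is bounded by \eqref{eq:ongrid}. By \eqref{eq:erm},
\[
D\log\big(e+m\mu(w_i)/D\big)\le D\log(e+CL+Ckt/D)\le C\big(D+D\log L+kt\big).
\]
This gives the stated bound. The failure probabilities total at most $18e^{-t}$, and replacing $t$ by $t+3$ changes only the constant.
\end{proof}

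\subsection{Applications}

\subsubsection{A sharp packing theorem}

Let $\mathsf P_k(d,\rho)$ be the largest size of a class of slice dimension at most $d$ whose members are at pairwise $L_1(\mu)$-distance more than $\rho$, for some product distribution $\mu$. For $k=1$ and small $\rho$, Haussler \cite{Hau95} showed that its logarithm has order $d\log(1/\rho)$.

\begin{theorem}\label{th:packing}
For every $k\ge2$ there is $\rho_k>0$ such that, for all $d\ge1$ and $0<\rho\le\rho_k$,
\[
\log\mathsf P_k(d,\rho)\asymp_k d^k\rho^{1-k}\log(1/\rho).
\]
\end{theorem}

\begin{proof}
Let $\cF$ be a finite class as in the definition. By Theorem~\ref{th:upper}(a), with $m=\lceil CD/\rho\rceil$ vertices per side each target is learned to error $\rho/2$ with probability at least $1/2$. Hence some fixed choice of vertices works for half of the targets. These targets have distinct patterns on the grid, since two targets with the same pattern would be within $\rho/2$ of the same output. The grid is a union of $m^{k-1}$ lines, so Proposition~\ref{prop:vc}(a) gives
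\[
|\cF|\le2(em/d)^{dm^{k-1}}.
\]
This is the upper bound. The lower bound is in Appendix~\ref{app:lower}.
\end{proof}

\subsubsection{Graphs and hypergraphs on one vertex space}

In the \emph{non-partite} model there is a single vertex space $\mathcal V$. Hypotheses and outputs are symmetric functions on $\mathcal V^k$, and every $k$-subset of $n$ i.i.d.\ vertices receives a label. Hidden variables are attached to subsets of the sample, and the labelling rule is invariant under reordering.

\begin{corollary}
Corollary~\ref{cor:rates} also holds in the non-partite model.
\end{corollary}

\begin{proof}
For the upper bounds we may assume $n\ge k$. Split the vertices into $k$ groups of size $\lfloor n/k\rfloor$, keep the tuples with one vertex in each group, and apply Theorem~\ref{th:upper}. (If the groups have fewer than $d$ vertices, the bounds are trivial.) An ERM is already symmetric. We make a vote symmetric by taking its majority over the $k!$ orderings of the input. This at most doubles \eqref{eq:excess}, since the result errs only where at least half of the orderings err.

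For the lower bounds, start from a partite problem. Let $\mathcal V$ be the disjoint union of its sides, with distribution $k^{-1}\sum_j\mu_j$. Extend hypotheses and labels symmetrically, with value $0$ on tuples that miss a side. The slice dimension does not increase. A non-partite sample can be simulated from the grid by choosing a uniform side $j$ for each $i\in[n]$ and using the vertex $X_{j,i}$. The excess risk of a symmetric output is at least $k!/k^k$ times that of its restriction to $\cX$, and a proper output has a proper restriction.
\end{proof}

\section{Conclusion and Future Work}

For fixed arity, the realizable and agnostic rates are the classical ones, with vertices in place of examples and slice dimension in place of VC dimension. Independent label noise becomes cheaper as the arity grows.

Two gaps remain. The first is the improper rate for $k=2$ without a margin, where the power of $L$ lies between $1/2$ and $1$.

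The second is the dependence on $k$. Our realizable upper bound has $k^2d$, and we can prove a lower bound with $kd$. Let $d\ge2$ and $n\ge kd$, take a uniformly random target on $\{0,\dots,d-1\}^k$, and give each nonzero vertex mass $1/(2n)$. A test tuple has a nonzero coordinate with probability of order $kd/n$. The first such coordinate is missing from the sample with probability at least $1/2$, and then the label is a fair coin given the data. So the expected error is at least of order $kd/n$. We do not know the correct power of $k$.

\appendix
\section{Glossary}\label{app:glossary}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$k$, $n$, $d$ & Arity, vertices per side, bound on the slice dimension\\
$D$, $L$ & $k^2d$ and $\log(en/d)$\\
$\Lambda$ & $L^{1/k}$ for $k\ge3$; $\sqrt{L\min\{L,\log(e/\gamma)\}}$ for $k=2$\\
$\mu$, $\hat\mu$ & Product distribution and empirical distribution of the grid\\
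$\eta$, $\gamma$, $f^*$ & Conditional mean of the label, margin, target or Bayes classifier\\
$\cE(h)$ & Excess risk of $h$\\
$\ip{u,v}$, $\|v\|$ & Normalized inner product and $\ell_1$ norm on a grid\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of main technical Lemma~\ref{lem:main}}\label{app:main}

We first treat a single line.

\begin{lemma}\label{lem:line}
Let $\cB$ be a countable binary class of VC dimension at most $d$ that contains the zero function. Let $w$ take values in $[0,1]$, let $a\in(0,1]$, and let $\hat Q$ be the empirical distribution of $n$ independent draws from $Q$. Put
\[
Z=\sup_{b\in\cB}\big(Q(wb)-(1+a)\hat Q(wb)\big).
\]
Then, for a universal constant $K_0$,
\[
\log\E\exp(anZ/K_0)\le4d\log\big(e+a^2nQ(w)/d\big).
\]
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be the sample and $x_1',\dots,x_n'$ an independent ghost sample. Write $v_i=(wb)(x_i)$ and $v_i'=(wb)(x_i')$. By Jensen's inequality, exponential moments of $nZ$ are bounded by those of
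\[
\sup_b\sum_i\Big(\big(1+\tfrac a2\big)(v_i'-v_i)-\tfrac a2(v_i'+v_i)\Big).
\]
Swapping $x_i$ and $x_i'$ at random multiplies $v_i'-v_i$ by a uniform sign $\sigma_i$ and preserves the distribution. Separate the two samples by convexity of the exponential. The resulting supremum is nonnegative, so its coefficient $2+a$ may be increased to $3$. For every $\lambda>0$ we obtain
\begin{equation}\label{eq:sym}
\E e^{\lambda nZ}\le\E e^{\lambda U},\qquad U=\sup_b\Big(3\sum_i\sigma_iv_i-a\sum_iv_i\Big).
\end{equation}

Condition on the sample. Put $W=\sum_iw(x_i)$ and $\Gamma=d\log(e+a^2W/d)\ge d$. The squared Euclidean distance between the vectors $v$ belonging to $b$ and $\tilde b$ is at most $\sum_iw(x_i)|b(x_i)-\tilde b(x_i)|$. By Proposition~\ref{prop:vc}(b), these vectors have log covering number at most $Cd\log(e+W/s^2)$ at radius $s$. Those with $\sum_iv_i\le r$ lie in the ball of radius $\sqrt r$. So for $r\ge d/a^2$ and $u\ge1$, Proposition~\ref{prop:dudley} gives, except with probability $e^{-u}$,
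\begin{equation}\label{eq:local}
\sup_{b:\,\sum_iv_i\le r}\ \sum_i\sigma_iv_i\le C\sqrt{r\big(d\log(e+W/r)+u\big)}\le C\sqrt{r(\Gamma+u)}.
\end{equation}

Fix $t\ge0$. For $l=0,1,\dots$ apply \eqref{eq:local} with
\[
r_l=2^lK_0(\Gamma+t)/a^2,\qquad u_l=2^l(1+t).
\]
The failure probabilities sum to at most $e^{-t}$. Since $\Gamma+u_l\le2a^2r_l/K_0$, the right side of \eqref{eq:local} is at most $ar_l/6$ when $K_0$ is large enough. Outside the failure events, a vector with $r_{l-1}<\sum_iv_i\le r_l$ and $l\ge1$ has value at most $0$ in the supremum defining $U$. A vector with $\sum_iv_i\le r_0$ has value at most $ar_0/2$. Thus $\PP(aU/K_0>(\Gamma+t)/2)\le e^{-t}$ for all $t\ge0$. Integrating over the signs gives
\[
\E_\sigma e^{aU/K_0}\le2e^{\Gamma/2}\le2e^\Gamma.
\]

It remains to average over the sample. Let $B=e+a^2nQ(w)/d$ and $\theta=a^2/B\le1$. The inequality $\log x\le\log B+x/B-1$ gives $\Gamma\le d\log B+\theta W$. Moreover, $\E e^{\theta W}\le\exp(2\theta nQ(w))\le e^{2d}$. Therefore $\E e^{aU/K_0}\le2B^de^{2d}\le B^{4d}$, and \eqref{eq:sym} completes the proof.
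\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $a=1/k$, $\lambda=n/(K_0k)$ and $\psi(p)=4d\log(e+np/D)$. For $j=0,\dots,k$ let
\[
\nu_j=\hat\mu_1\otimes\dots\otimes\hat\mu_j\otimes\mu_{j+1}\otimes\dots\otimes\mu_k,
\]
so that $\nu_0=\mu$ and $\nu_k=\hat\mu$. With $g_f=w|f-f^*|$, define
\[
Z_j=\sup_{f\in\cF}\big(\nu_{j-1}(g_f)-(1+a)\nu_j(g_f)\big)\ge0.
\]
Since $(1+a)^k\le e$, every $f\in\cF$ satisfies
\begin{equation}\label{eq:hybrid}
\mu(g_f)\le e\,\hat\mu(g_f)+e\sum_{j=1}^kZ_j.
\end{equation}

Condition on the vertices of sides $1,\dots,j-1$. The measures $\nu_{j-1}$ and $\nu_j$ have the same marginal $\tau$ on the coordinates other than $j$, and $\tau$ is now fixed. A value $y$ of those coordinates determines a line. Let $Z(y)$ be the variable of Lemma~\ref{lem:line} for the class $\{|f-f^*|:f\in\cF\}$ and the weight $w$ on this line, with $Q=\mu_j$. Let $p(y)$ be the $\mu_j$-mean of $w$ on the line. Since $\psi$ is concave,
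\[
\lambda Z_j-\psi(\nu_{j-1}(w))\le\int\big(\lambda Z(y)-\psi(p(y))\big)\,d\tau(y).
\]
By Jensen's inequality and Lemma~\ref{lem:line}, the exponential of the right side has conditional mean at most $1$. No independence between lines is needed.

The variable $Z_j$ depends only on sides $1,\dots,j$, so we can iterate the conditional bounds. Markov's inequality then gives, except with probability $e^{-t}$,
\begin{equation}\label{eq:sumZ}
\lambda\sum_jZ_j\le\sum_j\psi(\nu_{j-1}(w))+t.
\end{equation}

Next we bound the masses $\nu_j(w)$, which form a martingale in $j$. Following Hoeffding's treatment of $U$-statistics, partition the grid into the $n^{k-1}$ cyclic diagonals $\{(i,i+c_2,\dots,i+c_k):i\in[n]\}$, with addition modulo $n$. Each diagonal consists of $n$ independent draws from $\mu$. By convexity, $\E e^{n\hat\mu(w)}\le e^{2n\mu(w)}$. Doob's maximal inequality gives $\max_j\nu_j(w)\le2\mu(w)+t/n$, except with probability $e^{-t}$. On that event,
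\[
\psi(\nu_{j-1}(w))\le8d\log(e+n\mu(w)/D)+4t/k^2\qquad\text{for all }j.
\]
Substituting into \eqref{eq:sumZ} and then \eqref{eq:hybrid} proves the lemma with $C_0=8eK_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}(c) (agnostic labels)}\label{app:agnostic}

We may assume $n\ge k$. Extend the labelled array to $[2n]^k$ using fresh vertices and hidden variables. Let $R_j(f)$ be the fraction of mistakes of $f$ on $[n]^j\times\{n+1,\dots,2n\}^{k-j}$. Then $R_k$ is the empirical risk, while $R_0$ is independent of it and has mean $R$.

The difference $R_j-R_{j-1}$ is an average, over lines in direction $j$, of differences between the two halves of a line. Given the variables that do not involve side $j$, the $2n$ labelled points on such a line are i.i.d. Jensen's inequality and Proposition~\ref{prop:vc}(c) give
\[
\E\sup_f|R(f)-R_k(f)|\le\sum_{j=1}^k\E\sup_f|R_j(f)-R_{j-1}(f)|\le Ck\sqrt{d/n}.
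\]
Regard each vertex and its own hidden variable as one variable. For each nonempty $A\subseteq[k]$, the sample involves $n^{|A|}$ variables attached to $A$, and each affects a fraction $n^{-|A|}$ of the grid. The squared bounded differences of $\sup_f|R(f)-R_k(f)|$ therefore sum to at most $(1+1/n)^k-1\le2k/n$. By McDiarmid's inequality, this supremum exceeds its mean by at most $\sqrt{kt/n}$, except with probability $e^{-t}$. The excess risk of the ERM is at most twice the supremum. \qed

\subsection{Lower bounds in Theorems~\ref{th:lower} and~\ref{th:packing}}\label{app:lower}

Both proofs use one construction. For an integer $N\ge d$, let $\mu$ be uniform on $[N]^k$. Let $\cS$ be the class of binary arrays on $[N]^k$ with at most $d$ ones on each line. Its slice dimension is at most $d$. Put $q=d/(2kN)\le1/4$, so that every $f\in\cS$ has $\|f\|\le d/N=2kq$. Let $|f|$ be the number of ones, and draw $f^*$ from the prior $\pi(f)\propto q^{|f|}$ on $\cS$.

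Call a cell $c$ \emph{free} if each line through $c$ has fewer than $d$ ones outside $c$. Given all other cells, $f^*(c)=1$ with probability $q/(1+q)$ if $c$ is free, and with probability $0$ otherwise. In particular, every cell has mean at most $q$. Markov's inequality and a union bound over the $k$ lines give
\begin{equation}\label{eq:free}
\PP(c\text{ is free})\ge1-kNq/d=1/2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $\cF=\cS$ with $N=\lceil3n/L^{1/k}\rceil$. Since $1\le L\le n/d$, we have $d\le N\le4n/L^{1/k}$. Hence
\[
q\ge\frac{dL^{1/k}}{8kn},\qquad\frac1q\ge\frac{12n}{d\sqrt L}\ge\frac{e^L}{\sqrt L}\ge e^{L/2}.
\]
Let $M_c$ be the number of indices $\alpha$ with $X_\alpha=c$. Its mean is $(n/N)^k\le L/9$. So with probability at least $1/2$ we have $M_c\le2L/9$, and then $3^{M_c}\le e^{L/2}\le1/q$. This event is independent of $f^*$. By \eqref{eq:free}, with probability at least $1/4$ it holds and $c$ is free.

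Reveal $f^*$ outside $c$ to the learner, which can only help it predict $f^*(c)$. On the event just described, the posterior odds of $f^*(c)=1$ are at most $q3^{M_c}\le1$, whatever the labels. The best prediction is then $0$, and it is wrong with probability $q/(1+q)\ge q/2$. Averaging over $c$, every estimator $\tilde h$ satisfies $\E\|\tilde h-f^*\|\ge q/8$.

Given a learner $\hat h$, let $\tilde h$ be a nearest member of $\cS$. Then $\|\tilde h-f^*\|\le4kq$ always, so $\|\tilde h-f^*\|\ge q/16$ with probability at least $1/(64k)$. Finally,
\[
\cE(\hat h)=\tfrac12\|\hat h-f^*\|\ge\tfrac14\|\tilde h-f^*\|.
\]
Thus $\cE(\hat h)\ge q/64\ge dL^{1/k}/(512kn)$ with probability at least $1/(64k)$ under the prior. The same therefore holds for some fixed $f^*$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:packing}]
Take $N=\lfloor d/(200k\rho)\rfloor$, which is at least $d$ for small $\rho$. Then $q/100\ge\rho$. Put $T=qN^k$. By \eqref{eq:free}, $\E|f^*|\ge T/4$, while $|f^*|\le2kT$ always. So the set $\cS'=\{f\in\cS:|f|\ge T/8\}$ has prior mass at least $1/(16k)$. The normalizing constant of $\pi$ is at least $1$, so each member of $\cS'$ has mass at most $q^{T/8}$. Hence $|\cS'|\ge q^{-T/8}/(16k)$.

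A Hamming ball of radius $T/100$ contains at most $(100e/q)^{T/100}$ arrays. Since $q\le1/4$, this is at most $q^{-T/16}$. Greedy selection therefore finds at least $q^{-T/16}/(16k)$ members of $\cS'$ at pairwise $L_1(\mu)$-distance more than $q/100\ge\rho$. It follows that
\[
\log\mathsf P_k(d,\rho)\ge\frac{dN^{k-1}}{32k}\log\frac{2kN}{d}-\log(16k).
\]
For $\rho$ small enough in terms of $k$, the right side has order $d^k\rho^{1-k}\log(1/\rho)$.
\end{proof}

\end{document}
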